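\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{hyp}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\rd}{\mathrm d}

\title{Off-the-grid learning of mixtures\\ in stationary noise with an arbitrary unknown spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse mixture of features from a continuous dictionary is observed once, in stationary Gaussian noise. The spectrum of the noise is unknown. We assume neither smoothness nor bounds on it, so it cannot be estimated consistently. We show that the mixture can still be learned almost as well as by an oracle that knows the spectrum and whitens the data.

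The loss is the whitened prediction error, truncated at each frequency. For $s$ spikes observed at $n$ frequencies in periodic noise, the minimax rate of the oracle is $s\log n$. We prove that without knowledge of the spectrum it is $s\log n\cdot\log(e\min(A,n))$, where $A$ is the largest ratio between the noise variances at adjacent frequencies. The price of total ignorance is thus exactly one logarithm, and it is a constant when $A$ is bounded. A single estimator attains these rates. It knows nothing about the noise or about $s$, needs no separation condition, and applies to general dictionaries.

We give applications to Gaussian spike deconvolution and to non-periodic stationary noise observed on a window.
\end{abstract}

\section{Introduction}

\subsection{Model and method}\label{sec:model}

Suppose that a signal is a combination of a few features $\varphi(\theta)$ taken from a continuous dictionary $(\varphi(\theta),\theta\in\Theta)$, and that it is recorded with additive stationary noise. In the Fourier domain the data are
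\begin{equation}\label{eq:model}
y=f^\star+w\quad\text{in }\C^n,\qquad f^\star=\sum_{k=1}^{s}\beta_k^\star\,\varphi(\theta_k^\star),
\end{equation}
with $n\geq2$. The sparsity $s$, the real amplitudes $\beta_k^\star$ and the parameters $\theta^\star_k$ are unknown.

A centered Gaussian vector $W$ in $\C^d$ is called \emph{circular} if $e^{it}W$ has the law of $W$ for all real $t$. We write $|\cdot|$ for Euclidean norms and set $0/0=0$. The letters $c,C$ denote positive constants that may change from line to line. They are universal unless a dependence is indicated.

\begin{hyp}[Stationary noise]\label{hyp:noise}
The coordinates $w_1,\dots,w_n$ are independent circular Gaussian variables. Their variances $\xi_j=\E|w_j|^2\in[0,\infty)$ are arbitrary.
\end{hyp}

We call $\xi=(\xi_j)$ the spectrum. Let $\cF_1\subset\cF_2\subset\cdots$ be the sets of admissible mixtures of at most $1,2,\dots$ features. They may include constraints, such as a separation of the parameters. Let $s(f)$ be the least $s\geq1$ with $f\in\cF_s$. The dictionary enters the method only through a complexity $D$ and a floor $\epsilon\geq0$.

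\begin{hyp}[Size of the dictionary]\label{hyp:dic}
One of the following holds.
\begin{enumerate}
\item[(i)] \textbf{Algebraic case.} Each $\cF_s$ lies in the image of a polynomial map of degree at most $q$ defined on $\R^{ps}$, with integers $p,q\geq1$. We set $\epsilon=0$ and $D=p\log(nq)$.
\item[(ii)] \textbf{Rectifiable case.} The features form a curve of length at most $L$ in the unit ball, and admissible amplitudes satisfy $\|\beta\|_{\ell_1}\leq B$. We take any $\epsilon>0$ and set $D=\log\big(n(1+L)(1+B/\epsilon)\big)$.
\end{enumerate}
\end{hyp}

An oracle that knows $\xi$ whitens the data, and its natural loss is $\sum_j|f_j-g_j|^2/\xi_j$. We use this loss with each term truncated at one:
\begin{equation}\label{eq:loss}
\cL_\xi(f,g)=\sum_{j=1}^n\frac{|f_j-g_j|^2}{\xi_j+\epsilon^2+|f_j-g_j|^2}.
\end{equation}
If $\cL_\xi(f,g)\leq K$, then the set $J=\{j:|f_j-g_j|^2>\xi_j+\epsilon^2\}$ satisfies
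\begin{equation}\label{eq:trim}
|J|\leq2K\qquad\text{and}\qquad\sum_{j\notin J}\frac{|f_j-g_j|^2}{\xi_j+\epsilon^2}\leq2K.
\end{equation}

Our estimator compares mixtures two at a time. For $\eta\in\{0,1,1/2,\dots,1/n\}$ and $j<n$, put $\Pi_jy=(y_j,\sqrt\eta\,y_{j+1})$. An \emph{analysis} is the list of the maps $\Pi_j$ for one value of $\eta$ and all $j<n$ of one parity. Given an analysis and two mixtures $f,g$, define the scores and their sums
\begin{equation}\label{eq:score}
X_j(f,g)=\frac{|\Pi_j(y-f)|^2-|\Pi_j(y-g)|^2}{|\Pi_j(y-f)|^2+|\Pi_j(y-g)|^2+\epsilon^2},\qquad
U(f,g)=\sum_jX_j,\qquad V(f,g)=\sum_jX_j^2.
\end{equation}
Fix a confidence parameter $\tau>1$ and set $\kappa_r=\mathcal C_1(rD+\log\tau)$, where $\mathcal C_1$ is a large universal constant. We say that \emph{$g$ beats $f$} if, for at least one analysis,
\begin{equation}\label{eq:beat}
U(f,g)>\sqrt{\kappa_r\,V(f,g)}+\kappa_r,\qquad r=\max(s(f),s(g)).
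\end{equation}
The estimator $\hat f$ is any admissible mixture that no admissible mixture beats, with $s(\hat f)$ as small as possible. If there is none, set $\hat f=0$.

\subsection{Examples}

\paragraph{Noise.} Let the noise be a real centered stationary Gaussian process on $\Z/T\Z$. Its Fourier coefficients of index $1\leq j\leq n=\lfloor(T-1)/2\rfloor$ satisfy Assumption~\ref{hyp:noise}. The remaining coefficients are their conjugates and at most two real ones. The assumption also holds for stationary processes on the circle, and on tori of any dimension if one frequency is kept from each pair $\pm j\neq0$.

\paragraph{Dictionaries.} The translates of an arbitrary periodic function have coefficients
\begin{equation}\label{eq:translation}
\varphi_j(\theta)=k_j\,e^{-ij\theta},\qquad\theta\in\R/2\pi\Z.
\end{equation}
They are polynomials in $(\cos\theta,\sin\theta)$, so this dictionary is algebraic with $p=3$, $q=n+1$ and $D\leq C\log n$. Decaying exponentials sampled at $t=1,\dots,T$ are algebraic with $D\leq C\log T$. So are sampled Gaussian peaks of unknown location and width, which are multiples of $z^tu^{t^2}$. In these examples the amplitudes are unrestricted.

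Every normalized dictionary considered in \cite{BDDH} is rectifiable, and $L$ can be taken to be the Riemannian length of its parameter interval.

\subsection{Previous work}

Tang, Bhaskar and Recht \cite{TBR} proved that separated spikes in white noise can be denoised off the grid at the rate $s\log n$. Boyer, De Castro and Salmon \cite{BDS} removed the need to know the level of the white noise.

Butucea, Delmas, Dutfoy and Hardy \cite{BDDH} extended the rate to general smooth dictionaries that admit certificates, and they allowed correlated noise. In their theorem the covariance appears only through an upper bound on its largest eigenvalue, which is $\max_j\xi_j$ here. That bound sets the tuning parameter and multiplies the risk. Correlated noise is thus treated like the white noise that dominates it. An oracle can do arbitrarily better by relying on the frequencies where the noise is weak. We ask whether this gain is available when the covariance is unknown.

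In linear regression the classical answer is to estimate the spectral density by smoothing the periodogram of residuals. This goes back to Hannan \cite{Han}; see Robinson \cite{Rob} for data-driven smoothing and Hidalgo and Robinson \cite{HR} for long memory. These results are asymptotic and need a regular spectral density. In radar, the covariance is learned with the help of secondary data; see \cite{WADL} for a recent off-the-grid method of this kind. Neither route is open under Assumption~\ref{hyp:noise}, since each variance is seen through a single observation.

That situation has been studied for the estimation of a common mean, starting with Neyman and Scott \cite{NS}. For real observations, not knowing the variances can cost a power of $n$ \cite{CDKL,LY}. Upper bounds, including some for linear regression, are given in \cite{PJL}. The closest result to ours is due to Compton and Valiant \cite{CV}. They showed that for a common mean in dimension two, with isotropic noise, one can approach the accuracy of known variances up to logarithmic factors. Our starting point is that the Fourier coefficients of a stationary process are isotropic and two-dimensional.

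\subsection{Contributions}

We prove that one estimator matches the whitening oracle up to a factor $\log n$ for \emph{every} spectrum and for general non-linear dictionaries (Theorem~\ref{th:upper}). We prove that this factor is necessary, and we find its exact order for each degree of roughness of the spectrum (Theorem~\ref{th:lower}). We know of no earlier result of either kind for sparse mixtures.

In Gaussian spike deconvolution, the largest noise variance in the bound of \cite{BDDH} is replaced by the noise level on a set of quiet frequencies. This set is unknown and may be scattered, and the noise elsewhere is arbitrary (Corollary~\ref{cor:gauss}). We also treat non-periodic stationary noise, with the spectrum averaged over bands of width $\log T/T$ (Theorem~\ref{th:window}).

Estimation by pairwise tests follows Birg\'e \cite{Bir}. The bounded scores are modeled on those of Baraud, Birg\'e and Sart \cite{BBS}, but here they are built from residuals, because the likelihood is unknown. The use of random variances in lower bounds comes from \cite{CDKL,LY}.

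The results are statistical. We give no efficient algorithm for growing $s$. They also do not cover the non-stationary noises allowed in \cite{BDDH}.

\section{Main Results}

The roughness of a spectrum is measured by
\[
A(\xi)=\max_{j<n}\max\Big(\frac{\xi_j}{\xi_{j+1}},\frac{\xi_{j+1}}{\xi_j}\Big),\qquad
\Lambda(\xi)=\log\big(e\min(A(\xi),n)\big),
\]
with $A(\xi)=\infty$ if some $\xi_j$ vanishes. Thus $1\leq\Lambda(\xi)\leq\log(en)$ for every spectrum.

\begin{theorem}\label{th:upper}
There are universal constants $\mathcal C_0,\mathcal C_1$ with the following property. Suppose that Assumptions~\ref{hyp:noise} and~\ref{hyp:dic} hold and that $f^\star\in\cF_s$. With probability at least $1-1/\tau$, the mixture $f^\star$ is unbeaten and every unbeaten $f\in\cF_s$ satisfies
\begin{equation}\label{eq:main}
\cL_\xi(f,f^\star)\leq K:=\mathcal C_0\,\Lambda(\xi)\,(sD+\log\tau).
\end{equation}
On this event, $s(\hat f)\leq s$ and $\cL_\xi(\hat f,f^\star)\leq K$.
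\end{theorem}

In particular, the unbeaten elements of $\cF_s$ form a confidence set whose coverage holds for all spectra. For translated features and $\tau=n$, the bound is $C\Lambda(\xi)\,s\log n$. The next theorem shows that it cannot be improved.

\begin{theorem}\label{th:lower}
Let $\cF_s$ be the set of all mixtures of at most $s$ features \eqref{eq:translation} with $k_j=1$, and let $\epsilon=0$. For each $\gamma\in(0,1)$ there are $c_\gamma>0$ and $n_\gamma$ such that, for all $n\geq n_\gamma$, $1\leq s\leq n^{1-\gamma}$ and $A\in[1,\infty]$,
\[
\inf_{\tilde f}\ \sup_{f^\star\in\cF_s,\ A(\xi)\leq A}\
\P\Big(\cL_\xi(\tilde f,f^\star)\geq c_\gamma\,\log\big(e\min(A,n)\big)\,s\log n\Big)\geq\frac12.
\]
The infimum is over all measurable maps $\tilde f:\C^n\to\C^n$, which may depend on $s$ and $A$.
\end{theorem}

\begin{rem}[Comparison with the oracle]
An oracle that knows a positive spectrum can apply Theorem~\ref{th:upper} to the data $y_j/\sqrt{\xi_j}$. The dictionary remains algebraic and $\Lambda$ becomes $1$, so the oracle attains $s\log n$. Theorem~\ref{th:lower} with $A=1$ shows that this is its minimax rate. For $s\leq n^{1-\gamma}$, the minimax rates are therefore:
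\[
\begin{array}{ll}
\text{known spectrum:}& s\log n,\\
\text{unknown spectrum with }A(\xi)\leq A\leq n:& s\log n\cdot\log(eA),\\
\text{arbitrary unknown spectrum:}& s\log^2n.
\end{array}
\]
The first and last lines hold for any kernel with all $k_j\neq0$, as one sees by dividing $y_j$ by $k_j$. The gap between them also appears in exact recovery; see Remark~\ref{rem:exact}.
\end{rem}

\begin{rem}[On the truncation]
Some frequencies must be given up, as in \eqref{eq:trim}. Take $n=2$ and $f_1=f_2=\beta\in\C$. The oracle finds $\beta$ exactly under both spectra $(0,1)$ and $(1,0)$. An estimator that did the same would equal both $y_1$ and $y_2$ almost everywhere.
\end{rem}

The comparison with the oracle also holds spectrum by spectrum, and for any other loss.

\begin{cor}\label{cor:any}
Consider the algebraic case of Theorem~\ref{th:upper}, and let $\mathfrak m$ be a pseudometric on $\cF_s$. For a set $J$ of frequencies, consider the experiment in which only the frequencies outside $J$ are observed, with known variances $8K\xi_j$. Let $r_J$ be the infimum of the $r$ for which some estimator $\tilde f$ in that experiment satisfies $\P_f(\mathfrak m(\tilde f,f)\leq r)\geq3/4$ for all $f\in\cF_s$. Then, with probability at least $1-1/\tau$,
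\[
\mathfrak m(\hat f,f^\star)\leq2\max_{|J|\leq2K}r_J .
\]
\end{cor}

\paragraph{Outline of the paper.} Section~\ref{sec:score} studies the scores. Sections~\ref{sec:gauss} and~\ref{sec:window} contain the two applications. Theorem~\ref{th:upper} and Corollary~\ref{cor:any} are proved in Appendix~\ref{app:upper}, Theorem~\ref{th:lower} in Appendix~\ref{app:lower}, and the applications in Appendix~\ref{app:appl}.

\section{Properties of the scores}\label{sec:score}

The mean of a score is at least a constant times the whitened distance, although the score does not involve the variance. Its second moment exceeds that distance by at most a logarithm.

\begin{lem}\label{lem:moments}
Let $W$ be a circular Gaussian vector in $\C^d$ with $\E|W|^2=\nu$. For $a\in\C^d$ and $\epsilon\geq0$, put
\[
X=\frac{|W+a|^2-|W|^2}{|W+a|^2+|W|^2+\epsilon^2},\qquad \delta=\frac{|a|^2}{\nu+\epsilon^2+|a|^2}.
\]
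Then $\E X\geq\delta/4$ and $\E X^2\leq4\delta\log(4e/\delta)$, the latter bound being $0$ if $\delta=0$. If $d=2$ and the covariance of $W$ has positive eigenvalues with ratio at most $R$, then also $\E X^2\leq6\delta\log(eR)$.
\end{lem}

\begin{proof}
We may assume that $a\neq0$. After a unitary change of basis, $W$ has independent coordinates with variances $\lambda_1\geq\dots\geq\lambda_d$. Put $b=a/2$, $Z=W+b$ and $v=|b|^2+\epsilon^2/2$. Then
\[
X=\frac{2\operatorname{Re}\langle Z,b\rangle}{|Z|^2+v}
=2\int_0^\infty\operatorname{Re}\langle Z,b\rangle\,e^{-t(|Z|^2+v)}\,\rd t .
\]
Completing the square in the Gaussian integrals gives
\[
G(t):=\E e^{-t|Z|^2}=\prod_i\frac{\exp\big(-t|b_i|^2/(1+t\lambda_i)\big)}{1+t\lambda_i},\qquad
\E\big[Z_ie^{-t|Z|^2}\big]=\frac{b_i\,G(t)}{1+t\lambda_i}.
\]
We have $G(t)\geq e^{-t(\nu+|b|^2)}$ and $(1+t\lambda_i)^{-1}\geq e^{-t\nu}$. Hence
\[
\E X=2\int_0^\infty e^{-tv}G(t)\sum_i\frac{|b_i|^2}{1+t\lambda_i}\,\rd t
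\geq\frac{2|b|^2}{v+2\nu+|b|^2}=\frac{|a|^2}{4\nu+\epsilon^2+|a|^2}\geq\frac\delta4 .
\]

Next, $X^2\leq|a|^2/(|Z|^2+v)$, so $\E X^2\leq|a|^2I$ with $I=\int_0^\infty e^{-tv}G(t)\,\rd t$. Use $G(t)\leq(1+t\nu)^{-1}$, integrate by parts and apply Jensen's inequality. For $\nu>0$ this gives
\[
I\leq\frac1\nu\int_0^\infty ve^{-tv}\log(1+t\nu)\,\rd t\leq\frac{\log(1+\nu/v)}{\nu}\leq\frac{1+\log(1+\nu/v)}{\nu+v}.
\]
The last bound on $I$ also holds for $\nu=0$. Since $v\geq(|a|^2+\epsilon^2)/4$, we have $|a|^2/(\nu+v)\leq4\delta$ and $1+\nu/v\leq4/\delta$. The second claim follows.

For the third claim,
\[
I\leq\int_0^\infty\frac{\rd t}{(1+t\lambda_1)(1+t\lambda_2)}\leq\frac{1+\log(\lambda_1/\lambda_2)}{\lambda_1}\leq\frac{2\log(eR)}{\nu}.
\]
Combine this with $I\leq1/v\leq4/(|a|^2+\epsilon^2)$.
\end{proof}

For isotropic noise in real dimension $k$, the function $G$ decays like $t^{-k/2}$. Its integral diverges like a power for $k=1$, diverges like a logarithm for $k=2$, and converges for $k\geq3$. Stationarity places the problem in the critical case $k=2$. Adding a small multiple of the neighboring frequency cuts the divergence off when the spectrum is not too rough.

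We state the next result for general analyses, as needed in Section~\ref{sec:window}. The observation may now lie in any Euclidean space. An analysis is any list of at most $n$ linear contractions $\Pi_j$ from that space to a space $\C^d$. The rule \eqref{eq:score}--\eqref{eq:beat} is unchanged.

\begin{prop}\label{prop:test}
Let Assumption~\ref{hyp:dic} hold and let $f^\star\in\cF_s$. Suppose that there are at most $4n$ analyses, and that in each of them
\[
\Pi_jy=\Pi_jf^\star+W_j+R_j,
\]
where the $W_j$ are independent circular Gaussian vectors with $\E|W_j|^2=\nu_j$. Outside an event of probability at most $1/\tau$, the following holds whenever all the $R_j$ satisfy $|R_j|\leq\epsilon/n$. The mixture $f^\star$ is unbeaten, and for every unbeaten $f\in\cF_s$ and every analysis,
\[
\sum_j\frac{|\Pi_j(f-f^\star)|^2}{\nu_j+\epsilon^2+|\Pi_j(f-f^\star)|^2}\leq C\kappa_s\log(en).
\]
If all the $W_j$ of an analysis satisfy the last hypothesis of Lemma~\ref{lem:moments} with the same $R$, then $\log(en)$ can be replaced by $\log(eR)$ for that analysis.
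\end{prop}

\section{Gaussian sparse spike deconvolution}\label{sec:gauss}

\subsection{The model}

Consider periodized Gaussian spikes of width $\sigma_0\leq1/2$ on the circle. Their coefficients are given by \eqref{eq:translation} for $j\in\Z$, with $k_j$ proportional to $e^{-j^2\sigma_0^2/2}$ and $\sum_jk_j^2=1$. The prediction norm is $\|f\|^2=\sum_{j\in\Z}|f_j|^2$.

The estimator uses the frequencies $1\leq j\leq n=\lfloor1/\sigma_0\rfloor$, with $\tau=n$. Fix $\alpha\in(0,1]$. Admissible mixtures are those whose locations are at mutual distance at least $\Delta=C_*/(\alpha n)$, where $C_*$ is the universal constant of Lemma~\ref{lem:ingham}. As in \cite{BDDH}, the separation is of order $\sigma_0$.

Write $\hat f=\sum_l\hat\beta_l\varphi(\hat\theta_l)$ with $s(\hat f)$ separated locations at most. We say that $\hat\theta_l$ and $\theta_k^\star$ are \emph{matched} if their distance is less than $\Delta/3$. Each location has at most one match. The parameter error is
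\[
\mathcal E=\sum_{(k,l)\text{ matched}}\Big[(\hat\beta_l-\beta_k^\star)^2+(\beta_k^{\star})^2\min\Big(1,\frac{|\hat\theta_l-\theta_k^\star|^2}{\sigma_0^2}\Big)\Big]
+\sum_{k\text{ unmatched}}(\beta_k^{\star})^2+\sum_{l\text{ unmatched}}\hat\beta_l^2 .
\]

\subsection{Prediction and estimation errors}

\begin{cor}\label{cor:gauss}
Let $I\subset\{1,\dots,n\}$ be an interval of at least $\alpha n$ frequencies. Let $Q$ be obtained by keeping each element of $I$ independently with probability $\varrho\in(0,1]$. Given $Q$, let the noise have any spectrum such that $\xi_j\leq\bar\xi$ for $j\in Q$ and $\Lambda(\xi)\leq\Lambda$, where $\bar\xi$ and $\Lambda$ are fixed numbers. If $f^\star\in\cF_s$ and $\varrho n\geq C_\alpha\Lambda s^2\log n$, then with probability at least $1-2/n$,
\[
\|\hat f-f^\star\|^2+\mathcal E\leq C_\alpha\,\frac{\bar\xi}{\varrho}\,\Lambda\,s\log n .
\]
\end{cor}

One can always take $\Lambda=\log(en)$. The estimator does not know $I$, $Q$, $\varrho$, $\bar\xi$, $\Lambda$ or $s$.

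\begin{rem}[Brownian noise]
The periodic version of the Brownian noise of \cite[Section 1.2.2]{BDDH} has $\xi_j=\sigma^2/j^2$, so $A(\xi)=4$. Take $\varrho=1$ and let $I$ be the upper half of the frequencies. The bound becomes $C\sigma^2\sigma_0^2\,s\log(1/\sigma_0)$. A bound through the largest eigenvalue gives $C\sigma^2s\log(1/\sigma_0)$. Ordinary least squares cannot close the gap: for one spike at a known location its risk is $\sum_jk_j^2\xi_j\geq c\sigma^2\sigma_0$.
\end{rem}

\begin{rem}[Scattered quiet frequencies]
For small $\varrho$, a typical quiet frequency is surrounded by frequencies where the noise may be arbitrarily strong. Smoothing the periodogram then hides it. The corollary applies as soon as there are of order $s^2\log^2n$ quiet frequencies.
\end{rem}

\section{Stationary noise observed on a window}\label{sec:window}

We now drop periodicity. We observe $y_t=f^\star_t+w_t$ for $t=1,\dots,T$. The noise is a real centered stationary Gaussian sequence, with $\E w_tw_0=\int_{-\pi}^{\pi}e^{it\omega}S(\rd\omega)$ for an unknown measure $S$.

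Fix $a\geq1$ and $\alpha\in(0,1/2)$. For an integer $n$, put $\Omega=\pi/(n+1)$ and $\omega_j=j\Omega$. For $1\leq j\leq n$ and $g\in\R^T$, define the local noise level and the local energy
\[
\bar S_j=\frac{S\big((\omega_{j-1},\omega_{j+1})\big)}{2\Omega},\qquad
E_j(g)=\int_{|\omega-\omega_j|\leq\Omega/2}\Big|\sum_tg_te^{-it\omega}\Big|^2\rd\omega .
\]

\begin{theorem}\label{th:window}
Let the dictionary be rectifiable in $\R^T$ with $L,B\leq T^a$, and let the features vanish outside $(\alpha T,(1-\alpha)T]$. Take $n=\lfloor c_{a,\alpha}T/\log T\rfloor$ and $T\geq C_{a,\alpha}$. There is an estimator $\hat f$, depending neither on $S$ nor on $s$, with the following property. If $f^\star\in\cF_s$ and $\E w_0^2\leq T^a$, then with probability at least $1-2T^{-a}$ there is a set $J$ of at most $C_{a,\alpha}s\log^2T$ indices such that
\[
\sum_{j\notin J}\frac{E_j(\hat f-f^\star)}{\bar S_j+T^{-a}}\leq C_{a,\alpha}\,s\log^3T .
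\]
\end{theorem}

The left side is the whitened error for the locally averaged spectrum. The measure $S$ may have atoms, gaps or a singular part. We do not know whether the power of the logarithm is optimal here.

\begin{rem}[The exact oracle is out of reach on a window]
Let the signal be $\beta$ times a unit impulse. In the periodic model, if the covariance has a kernel of dimension $T/4$ and $T$ is large, Theorem~\ref{th:upper} recovers $\beta$ exactly with high probability. On a window this is impossible.

Index the window by $|t|\leq N$, with $N$ large and the impulse at $0$. Choose an even $r$ with $2(N+1)/3\leq r\leq3N/4$. Let $w_t=\sum_{i\leq r}(a_i\cos u_it+b_i\sin u_it)$, with independent standard Gaussian $a_i,b_i$. The filter with transfer function $\prod_i(\cos\omega-\cos u_i)$ annihilates $w$. Its central coefficient is non-zero for almost all $u\in(0,\pi)^r$, so the oracle finds $\beta$ exactly.

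Now draw $u$ uniformly. Consider the differential of the analytic map $(a,b,u)\mapsto w$ at distinct $u_i$, with $(a_i,b_i)$ equal to $(1,0)$ for half the indices and to $(0,1)$ for the others. A vector orthogonal to its range has even and odd parts that give polynomials in $\cos\omega$ of degree at most $N$, each with $3r/2>N$ zeros counted with multiplicity. So the differential is onto there, hence almost everywhere, and $w$ has a density. For any estimator $\tilde\beta$, the disjoint sets $\{\tilde\beta=\beta\}$ are Lebesgue-null for all but countably many $\beta$. For those $\beta$, exact recovery has probability zero.
\end{rem}

\appendix

\section{Proofs of Theorem~\ref{th:upper} and Corollary~\ref{cor:any}}\label{app:upper}

\subsection{A uniform deviation bound}

The next lemma uses symmetrization with a quadratic offset, as in \cite{LRS}. We apply it to classes of Borel functions with a Borel finite-dimensional parametrization, so all suprema are universally measurable.

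\begin{lem}\label{lem:dev}
Let $(Y_j)$ be at most $n$ independent random variables. Let $\mathcal H$ be a class of sequences $h=(h_j)$ of functions with values in $[-1,1]$. Suppose that for all $(y_j)$ and $(y_j')$, the vectors $(h_j(y_j),h_j(y_j'))_j$, $h\in\mathcal H$, can be split into at most $e^{H}$ sets of $\ell_\infty$-diameter at most $1/n$.

Put $U_h=\sum_jh_j(Y_j)$, $V_h=\sum_jh_j(Y_j)^2$ and $u=H+6+x+\log(2n+2)$, with $x>0$. With probability at least $1-e^{-x}$, every $h\in\mathcal H$ satisfies
\[
V_h\leq3\E V_h+4u,\qquad\E V_h\leq3V_h+4u,\qquad|U_h-\E U_h|\leq4\sqrt{uV_h}+5u .
\]
\end{lem}

\begin{proof}
For $|\lambda|\leq1$, let $Z_\lambda=\sup_h\{\lambda(U_h-\E U_h)-\lambda^2(V_h+\E V_h)\}$. Let $(Y_j')$ be an independent copy of $(Y_j)$, and let $(\varsigma_j)$ be independent random signs. By Jensen's inequality and the exchangeability of $Y_j$ and $Y'_j$,
\[
\E e^{Z_\lambda}\leq\E\sup_h\exp\Big(\lambda\sum_j\varsigma_j\big(h_j(Y_j)-h_j(Y'_j)\big)-\lambda^2\sum_j\big(h_j(Y_j)^2+h_j(Y'_j)^2\big)\Big).
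\]
Condition on both samples. For a fixed $h$ the expectation over the signs is at most $1$, because $\cosh(\lambda(t-t'))\leq e^{\lambda^2(t^2+t'^2)}$. On each set of the partition the exponent varies by at most $6$. Thus $\E e^{Z_\lambda}\leq e^{H+6}$. The same bound holds for the class of squares $(h_j^2)$ with $\lambda=\pm1/2$.

Apply Markov's inequality to these last two variables and to the $Z_{\pm1/k}$, $1\leq k\leq n$. With probability at least $1-e^{-x}$, all of them are at most $u$. Since $h_j^4\leq h_j^2$, we get $|V_h-\E V_h|\leq(V_h+\E V_h)/2+2u$, which gives the first two claims.

We also get $|U_h-\E U_h|\leq(V_h+\E V_h)/k+ku$ for $1\leq k\leq n$. Take the least integer $k\geq1$ with $k^2u\geq V_h+\E V_h$; it is at most $n$. Then
\[
|U_h-\E U_h|\leq2\sqrt{u(V_h+\E V_h)}+u\leq2\sqrt{u(4V_h+4u)}+u\leq4\sqrt{uV_h}+5u.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:test}}

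\emph{Step 1: counting.} Fix an analysis and $r\geq1$. Consider the scores $X_j(f,f^\star)$, $f\in\cF_r$, as functions of the blocks $\Pi_jy$. We claim that Lemma~\ref{lem:dev} applies with $H\leq CrD$.

In the algebraic case we use Warren's theorem \cite{War} in the form given in \cite{GJ}: $M$ real polynomials of degree at most $k$ in $v$ variables realize at most $(8ekM)^v$ sign vectors in $\{-1,0,1\}^M$. For fixed data, each score is a ratio $P_1/P_2$ of real polynomials of degree at most $2q$ in $pr$ variables. The signs of $P_2$ and of $P_1-(l/n)P_2$, for integers $|l|\leq n$, determine the score to within $1/n$. Two samples require $M\leq2n(2n+2)$ polynomials. Hence $H\leq Cpr\log(nq)$.

In the rectifiable case, the function $(|z|^2-|z'|^2)/(|z|^2+|z'|^2+\epsilon^2)$ is $(2/\epsilon)$-Lipschitz in each of $z$ and $z'$. So it is enough to split $\cF_r$ into sets of diameter at most $\epsilon/(2n)$. Split the $\ell_1$-ball of amplitudes into $(1+CnB/\epsilon)^r$ sets of $\ell_1$-diameter at most $\epsilon/(4n)$. For each of the $r$ features, cut the curve into at most $1+4nBL/\epsilon$ arcs of length at most $\epsilon/(4nB)$. This gives $H\leq CrD$.

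\emph{Step 2: deviations.} Let $U^\circ(f)$ and $V^\circ(f)$ be the sums $U(f,f^\star)$ and $V(f,f^\star)$ computed from the independent blocks $Y_j=\Pi_jf^\star+W_j$. Apply Lemma~\ref{lem:dev} to each analysis and each $r\geq1$, with $x=\log\tau+r+\log(4n)$. The exceptional events have total probability at most $1/\tau$. If $\mathcal C_1$ is large enough, the corresponding $u$ satisfies $16u\leq\kappa_r$.

Suppose that all $|R_j|\leq\epsilon/n$. Adding $R_j$ changes each score by at most $4/n$. Hence $|U-U^\circ|\leq4$ and $|V-V^\circ|\leq8$. Since $u\geq6$, we obtain for every analysis, every $r$ and every $f\in\cF_r$:
\begin{equation}\label{eq:dev}
|U(f,f^\star)-\E U^\circ(f)|\leq\sqrt{\kappa_rV(f,f^\star)}+\kappa_r,\qquad V(f,f^\star)\leq3\E V^\circ(f)+\kappa_r .
\end{equation}

\emph{Step 3: conclusion.} By Lemma~\ref{lem:moments}, $\E U^\circ(f)\geq0$. Since $U(f^\star,f)=-U(f,f^\star)$, inequality \eqref{eq:dev} shows that no $f$ beats $f^\star$.

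Now let $f\in\cF_s$ be unbeaten and fix an analysis. Let $\delta_j$ be the terms of the sum in the proposition, and let $\Sigma=\sum_j\delta_j$. We may assume that $\Sigma\geq1$. Since $f^\star$ does not beat $f$, Lemma~\ref{lem:moments} and \eqref{eq:dev} give
\[
\Sigma/4\leq\E U^\circ(f)\leq2\sqrt{\kappa_sV(f,f^\star)}+2\kappa_s\leq2\sqrt{3\kappa_s\E V^\circ(f)}+4\kappa_s .
\]
By Lemma~\ref{lem:moments} and concavity,
\[
\E V^\circ(f)\leq\sum_j4\delta_j\log(4e/\delta_j)\leq4\Sigma\log(4en/\Sigma)\leq4\Sigma\log(4en).
\]
The two displays imply $\Sigma\leq C\kappa_s\log(en)$. Under the last hypothesis of the proposition, use instead $\E V^\circ(f)\leq6\Sigma\log(eR)$.\qed

\subsection{Proof of Theorem~\ref{th:upper}}

In each of the $2(n+1)$ analyses of Section~\ref{sec:model}, the blocks use disjoint pairs of frequencies. So Proposition~\ref{prop:test} applies with $R_j=0$ and $\nu_j=\xi_j+\eta\xi_{j+1}$.

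If $A=A(\xi)>n$, take $\eta=0$. Otherwise take $\eta=1/\lceil A\rceil$. In the second case the eigenvalues $\xi_j\geq\eta\xi_{j+1}$ of each block have ratio at most $2A^2$. In both cases the sum in Proposition~\ref{prop:test} is at most $C\kappa_s\Lambda(\xi)$.

In both cases, too, $\nu_j\leq2\xi_j$ and $|\Pi_j(f-f^\star)|\geq|f_j-f_j^\star|$. Hence the term of index $j$ in that sum is at least half the term of index $j$ in \eqref{eq:loss}. Add the bounds for the two parities. The frequency $n$ contributes at most $1$ to the loss, and \eqref{eq:main} follows. Since $f^\star$ is unbeaten, $s(\hat f)\leq s$.\qed

\subsection{Proof of Corollary~\ref{cor:any}}

Let $f,g\in\cF_s$ satisfy $\cL_\xi(f,g)\leq K$, and let $J$ be as in \eqref{eq:trim}. In the experiment attached to $J$, the Kullback divergence between $f$ and $g$ is $\sum_{j\notin J}|f_j-g_j|^2/(8K\xi_j)\leq1/4$. By Pinsker's inequality their total variation distance is less than $1/2$. For $r>r_J$, take an estimator $\tilde f$ as in the definition of $r_J$. The events $\{\mathfrak m(\tilde f,f)\leq r\}$ and $\{\mathfrak m(\tilde f,g)\leq r\}$ must intersect, so $\mathfrak m(f,g)\leq2r$. Apply this to $\hat f$ and $f^\star$ on the event of Theorem~\ref{th:upper}.\qed

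\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

\subsection{A least favorable random spectrum}

We draw the variances from $M+1$ dyadic scales. The weights are chosen so that one observation carries information of order $M^2$ for the oracle, and only of order $M$ when the variance is hidden.

\begin{lem}\label{lem:prior}
Let $M\geq0$ be an integer. Let $\zeta$ take the value $2^{-i}$, $0\leq i\leq M$, with probability proportional to $(i+1)2^{-i}$. Given $\zeta$, let $W$ be circular Gaussian in $\C$ with variance $\zeta$. Let $\psi$ be the density of $W$, and put $\mu(z)=\E[1/\zeta\mid W=z]\in[1,2^M]$. Then $\E\mu(W)\geq(M+1)^2/8$. Moreover, for $|a|\leq2^{-M/2}$ and all $z$,
\[
C^{-1}\mu(z)\leq\mu(z+a)\leq C\mu(z),\qquad \mathrm{KL}\big(\psi(\cdot-a),\psi\big)\leq C(M+1)|a|^2 .
\]
\end{lem}

\begin{proof}
The normalizing constant $N=\sum_{i\leq M}(i+1)2^{-i}$ lies in $[1,4]$. So $\E\mu(W)=\E[1/\zeta]=(M+1)(M+2)/(2N)$, which proves the first claim. With $u=|z|^2$ we have
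\[
\psi(z)=\frac{F(u)}{\pi N},\qquad F(u)=\sum_{i=0}^M(i+1)e^{-2^iu},\qquad\mu(z)=\frac{|F'(u)|}{F(u)},\qquad|\nabla\log\psi(z)|=2|z|\mu(z).
\]
We write $\asymp$ for equality up to universal factors.

For $u\leq1$, let $l$ be the largest $i\leq M$ with $2^iu\leq1$. The factor $e^{-2^iu}$ lies in $[1/e,1]$ for $i\leq l$, and it is at most $\exp(-2^{i-l-1})$ for $i>l$. Hence
\[
F(u)\asymp(l+1)^2,\qquad|F'(u)|\asymp(l+1)2^l .
\]
For $u>1$ we have $F(u)\asymp|F'(u)|\asymp e^{-u}$, and we set $l=0$.

In all cases $\mu(z)\asymp2^l/(l+1)$ and $2^{-l}\asymp\min(1,\max(u,2^{-M}))$. A shift of $z$ by at most $2^{-M/2}$ therefore changes $l$ by a bounded amount. This proves the comparison for $\mu$.

The same estimates give $|\nabla\log\psi(z)|\leq C(2^{M/2}+|z|)$, so that $\psi(z)\leq e^{C(1+|z|)}\psi(z+ta)$ for $0\leq t\leq1$. They also give
\[
\frac{|\nabla\psi(z)|^2}{\psi(z)}\leq
\begin{cases}C\min(1/u,2^M)&\text{if }u\leq1,\\ Cue^{-u}&\text{if }u>1.\end{cases}
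\]
Bound the Kullback divergence by the $\chi^2$ divergence and use the Cauchy--Schwarz inequality:
\[
\mathrm{KL}\leq\int\frac{(\psi(z-a)-\psi(z))^2}{\psi(z)}\,\rd z
\leq|a|^2\int_0^1\!\!\int\frac{|\nabla\psi(z)|^2}{\psi(z+ta)}\,\rd z\,\rd t
\leq|a|^2\int e^{C(1+|z|)}\frac{|\nabla\psi(z)|^2}{\psi(z)}\,\rd z .
\]
For radial functions $\rd z=\pi\,\rd u$, so the last integral is at most $C(M+1)$.
\end{proof}

\subsection{Reduction to a testing problem}

In this subsection constants may depend on $\gamma$, and $n$ is large. Put
\[
M=\big\lfloor\log_2\min(A,n^{\gamma/2})\big\rfloor,\qquad b^2=\frac{c_1\log n}{n(M+1)},\qquad R_0=4b\sqrt{s\log n},
\]
where $c_1\leq1$ is chosen below. Then $M+1\geq c\log(e\min(A,n))$ and $R_0^2\leq16n^{-\gamma}\log^2n\leq2^{-M}$.

Draw $\xi_1,\dots,\xi_n$ independently from the law of $\zeta$. Every realization has $A(\xi)\leq2^M\leq A$, and the $w_j$ are independent with density $\psi$. We write $\P_f$ for the joint law of $(\xi,y)$ when the signal is $f$.

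\emph{Step 1: the hypotheses.} Take $s$ disjoint groups of $\lfloor n/s\rfloor$ points in the grid $(2\pi/n)\Z/2\pi\Z$. A configuration has one spike of amplitude $\pm b$ in each group. Its signal $f$ satisfies $\sum_j|f_j|^2=nsb^2$.

By Hoeffding's inequality for the signs, a fraction at least $1-4n^{-3}\geq1/2$ of the configurations satisfy $\max_j|f_j|\leq R_0$. Each group offers at least $n^\gamma$ choices. So a fraction at most $2^sn^{-\gamma s/2}$ of the configurations agree with a given one in at least $s/2$ groups. A greedy selection and Parseval's identity yield a set $\mathcal G\subset\cF_s$ with
\[
\frac\gamma4\,s\log n\leq\log|\mathcal G|\leq s\log(2n),\qquad\max_j|f_j|\leq R_0,\qquad\sum_j|f_j-g_j|^2\geq nsb^2
\]
for all distinct $f,g\in\mathcal G$.

\emph{Step 2: they cannot be told apart.} By Lemma~\ref{lem:prior}, the Kullback divergence between the laws of $y$ under $\P_f$ and $\P_0$ is at most $C(M+1)nsb^2=Cc_1s\log n$. Choose $c_1$ so that this is at most $0.05\log|\mathcal G|$. By Fano's inequality, for every decoder $\Psi(y)$ there is $f\in\mathcal G$ with $\P_f(\Psi\neq f)\geq0.9$.

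\emph{Step 3: they are far apart in an observable norm.} The loss depends on $\xi$, so a decoder cannot use it. We use instead the norm $\|g\|_y^2=\sum_j\mu(y_j)|g_j|^2$. Under $\P_f$ we have $\mu(y_j)\asymp\mu(w_j)$, since $|f_j|\leq2^{-M/2}$.

Recall Chernoff's bound: a sum of independent variables in $[0,t]$ with mean $m$ is below $m/2$ with probability at most $e^{-m/(8t)}$. For distinct $g,g'\in\mathcal G$, the sum $\sum_j\mu(w_j)|g_j-g_j'|^2$ has mean at least $(M+1)^2nsb^2/8$, and its terms are at most $2^{M+2}R_0^2$. It falls below half its mean with probability at most $\exp(-cn^{1-\gamma/2}/\log n)$. There are at most $\exp(2n^{1-\gamma}\log(2n))$ pairs. So under each $\P_f$, with probability at least $0.9$,
\begin{equation}\label{eq:sep}
\|g-g'\|_y^2\geq c(M+1)^2nsb^2\geq c(M+1)s\log n\qquad\text{for all distinct }g,g'\in\mathcal G .
\end{equation}

\emph{Step 4: back to the loss.} Let $\tilde f$ be an estimator. Projecting each $\tilde f_j$ onto the disc of radius $R_0$ does not increase its loss on $\mathcal G$, so we assume that $|\tilde f_j|\leq R_0$. Let $\Psi$ be a point of $\mathcal G$ nearest to $\tilde f$ for $\|\cdot\|_y$, and take $f$ from Step 2. If $\Psi\neq f$, then $\|\tilde f-f\|_y\geq\|\Psi-f\|_y/2$. By \eqref{eq:sep}, with $\P_f$-probability at least $0.8$,
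\begin{equation}\label{eq:far}
\|\tilde f-f\|_y^2\geq c(M+1)s\log n .
\end{equation}

Under $\P_f$ and given $y$, the $\xi_j$ are independent and $\E[1/\xi_j\mid y]=\mu(w_j)$. Thus $\cL_\xi(\tilde f,f)$ is conditionally a sum of independent variables in $[0,1]$. Since $|\tilde f_j-f_j|^2\leq4R_0^2\leq4\xi_j$, its conditional mean is at least
\[
\frac15\sum_j\mu(w_j)|\tilde f_j-f_j|^2\geq c\|\tilde f-f\|_y^2 .
\]
On the event \eqref{eq:far}, Chernoff's bound gives $\cL_\xi(\tilde f,f)\geq c(M+1)s\log n$ with conditional probability at least $0.9$. This inequality therefore has $\P_f$-probability at least $0.72$. The same is then true for some fixed value of $\xi$.\qed

\begin{rem}\label{rem:exact}
Step 3 also holds with $1/\xi_j$ in place of $\mu(w_j)$. For $A=n$, the squared whitened distances within $\mathcal G$ are then at least $cs\log^2n$ with probability tending to one. The oracle's maximum likelihood rule errs with conditional probability at most $|\mathcal G|\exp(-cs\log^2n)$. On this family, the oracle thus recovers the spikes exactly with probability tending to one, while every rule that ignores $\xi$ fails with probability at least $0.9$ for some signal.
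\end{rem}

\section{Proofs for Sections~\ref{sec:gauss} and~\ref{sec:window}}\label{app:appl}

\subsection{Differences of separated mixtures}

The next lemma is an Ingham-type inequality of a known kind; see \cite{Die}. We prove the form that we need.

Let $P(j)=\sum_k\beta_ke^{-ij\theta_k}-\sum_l\beta'_le^{-ij\theta'_l}$, where each of the two sets of locations is $\Delta$-separated and $\Delta\leq\pi$. Match the locations as in Section~\ref{sec:gauss}. A \emph{cluster} is a matched pair or an unmatched location, and $P=\sum_gP_g$ is the decomposition over clusters $g$. For an integer $m$, put $\gamma_g=|\beta_k|\min(1,m|\theta_k-\theta'_l|)$ for a pair and $\gamma_g=0$ otherwise. Put $N_g(j)=|P_g(j)|+\gamma_g$.

\begin{lem}\label{lem:ingham}
There is a universal $C_*$ such that, if $m\Delta\geq C_*$, then for all $j_0,j\in\Z$,
\[
N_g(j)\leq C\Big(1+\frac{|j-j_0|}m\Big)N_g(j_0),\qquad
\sum_{j=j_0+1}^{j_0+m}|P(j)|^2\asymp m\sum_gN_g(j_0)^2 .
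\]
\end{lem}

\begin{proof}
Allowing complex amplitudes, we may take $j_0=0$. Write $e_\theta(j)=e^{-ij\theta}$ and $N_g=N_g(0)$. For a pair,
\begin{equation}\label{eq:pair}
P_g=P_g(0)\,e_{\theta'_l}+\beta_k(e_{\theta_k}-e_{\theta'_l}).
\end{equation}
Hence $|P_g(j)|\leq|P_g(0)|+\max(2,|j|/m)\gamma_g$, which gives the first claim.

Fix a smooth function $\chi\geq0$ supported in $[-1,2]$ and equal to $1$ on $[1/4,3/4]$. Consider the scalar product with weights $\chi(j/m)$, and put $\Gamma(t)=\sum_j\chi(j/m)e^{-ijt}$. Two summations by parts give $|\Gamma^{(i)}(t)|\leq Cm^{i+1}(m|t|)^{-2}$ for $i\leq2$ and $0<|t|\leq\pi$.

Let $d_{gg'}$ be the distance between the arcs spanned by two distinct clusters. It is at least $\Delta/3$. Expand $\langle P_g,P_{g'}\rangle_\chi$ using \eqref{eq:pair}. Treat each difference by the mean value inequality if $m|\theta_k-\theta'_l|\leq1$, and by the triangle inequality otherwise. This gives
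\[
|\langle P_g,P_{g'}\rangle_\chi|\leq CmN_gN_{g'}(md_{gg'})^{-2},\qquad\sum_{g'\neq g}(md_{gg'})^{-2}\leq C(m\Delta)^{-2}.
\]

For the diagonal terms, the first claim gives $\|P_g\|_\chi^2\leq CmN_g^2$. Let $m'\geq m/3$ be the number of integers in $[m/4,3m/4]$. For a pair with $t=\theta_k-\theta_l'$, minimizing over $\beta_l'$ gives
\[
\|P_g\|_\chi^2\geq|\beta_k|^2m'\Big(1-\frac{\sin^2(m't/2)}{m'^2\sin^2(t/2)}\Big)\geq cm\gamma_g^2 .
\]
By \eqref{eq:pair}, $\sqrt{m'}\,|P_g(0)|\leq\|P_g\|_\chi+C\sqrt m\,\gamma_g$. So $\|P_g\|_\chi^2\asymp mN_g^2$, which is also clear for an unmatched location.

For $C_*$ large the diagonal dominates, and $\|P\|_\chi^2\asymp m\sum_gN_g^2$. Apply this with one $\chi\leq\mathbf 1_{(0,1]}$ and one $\chi\geq\mathbf 1_{[0,1]}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gauss}}

Write $I=\{j_0+1,\dots,j_0+m\}$ and $f_j^\star-\hat f_j=k_jP(j)$. We have $m\Delta\geq C_*$, and the condition on $\varrho n$ ensures that $\Delta\leq\pi$. Since $k_j^2\asymp1/n$ for $|j|\leq n$, we have $\xi_j/k_j^2\leq v:=Cn\bar\xi$ on $Q$.

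Put $\delta_j(P)=|P(j)|^2/(v+|P(j)|^2)$. Apply Theorem~\ref{th:upper} conditionally on $Q$. With probability at least $1-1/n$, the sum $P$ has at most $2s$ terms and
\[
\sum_{j\in Q}\delta_j(P)\leq K':=C\Lambda s\log n .
\]

Next apply Lemma~\ref{lem:dev} to the variables $Y_j=\mathbf 1_{\{j\in Q\}}$, $j\in I$, and to the functions $h_j(y)=y\sqrt{\delta_j(P')}$. Here $P'$ ranges over all exponential sums with at most $2s$ terms. The signs of the polynomials $|P'(j)|^2-(l/n)^2(v+|P'(j)|^2)$, $0\leq l\leq n$, determine $\sqrt{\delta_j(P')}$ to within $1/n$. By Warren's theorem, $H\leq Cs\log n$. So with probability at least $1-1/n$, for all such $P'$,
\[
\varrho\sum_{j\in I}\delta_j(P')\leq3\sum_{j\in Q}\delta_j(P')+Cs\log n .
\]
On the intersection of the two events, $\sum_{j\in I}\delta_j(P)\leq CK'/\varrho$.

Let $E=\sum_{j\in I}|P(j)|^2$. There are at most $2s$ clusters, so Lemma~\ref{lem:ingham} gives $|P(j)|^2\leq2s\sum_gN_g(j)^2\leq CsE/m$ for $j\in I$. Hence
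\[
E\leq\frac{CK'}{\varrho}\Big(v+\frac{CsE}{m}\Big).
\]
The condition on $\varrho n$ lets us absorb the last term, and $E\leq CK'v/\varrho$. Since $j_0\leq m/\alpha$, Lemma~\ref{lem:ingham} then gives
\[
\sum_gN_g(0)^2\leq C_\alpha E/m\leq C_\alpha K'\bar\xi/\varrho .
\]
By definition, $\mathcal E\leq C_\alpha\sum_gN_g(0)^2$. Finally, cut $\Z$ into the intervals $(lm,(l+1)m]$ and apply Lemma~\ref{lem:ingham} on each:
\[
\|\hat f-f^\star\|^2\leq Cm\sum_{l\in\Z}(1+|l|)^2\max_{lm<j\leq(l+1)m}k_j^2\ \sum_gN_g(0)^2\leq C_\alpha\sum_gN_g(0)^2 .
\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{th:window}}

\emph{A filter with small leakage.} Let $M=8(n+1)$ and $k=\lceil C_a\log T\rceil$. Take $c_{a,\alpha}$ so small that $N:=kM\leq\alpha T/2$. The function
\[
\Big(\frac{\sin(M\omega/2)}{M\sin(\omega/2)}\Big)^{2k}
\]
is a non-negative trigonometric polynomial of degree at most $N$. It equals $1$ at $0$, so its integral is at least $2\pi/(2N+1)\geq2\pi/T$. It is at most $4^{-k}$ for $\Omega/4\leq|\omega|\leq\pi$.

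Normalize it to have integral one and convolve it with the indicator of $[-3\Omega/4,3\Omega/4]$. For $C_a$ large we obtain $h(\omega)=\sum_{|u|\leq N}h_ue^{-iu\omega}$ with
\[
0\leq h\leq1,\qquad h\geq\tfrac12\ \text{ for }|\omega|\leq\Omega/2,\qquad h\leq T4^{-k}\leq T^{-2-2a}\ \text{ for }\Omega\leq|\omega|\leq\pi .
\]

\emph{The analyses.} For $1\leq j\leq n$, define the contraction
\[
\Pi_jy=\Big(\sum_{|u|\leq N}h_ue^{iu\omega_j}y_{t-u}\Big)_{N<t\leq T-N}.
\]
We use two analyses, the even indices and the odd indices, with $\epsilon^2=T^{-a}$ and $\tau=T^a$. Then $\kappa_s\leq C_as\log T$. Let $\hat f$ be a sparsest unbeaten mixture.

If $g$ is a difference of mixtures, its whole convolution with the filter is supported in $(N,T-N]$. By Parseval's identity, $|\Pi_jg|^2\geq E_j(g)/(8\pi)$.

\emph{The noise.} Let $w_t=\int e^{it\omega}Z(\rd\omega)$ be the spectral representation. Write $\Pi_jw=W_j+R_j$, where
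\[
W_j=\Big(\int_{(\omega_{j-1},\omega_{j+1})}e^{it\omega}h(\omega-\omega_j)\,Z(\rd\omega)\Big)_{N<t\leq T-N}.
\]
For $j$ of one parity, these arcs are disjoint subsets of $(0,\pi)$. So the $W_j$ are independent circular Gaussian vectors. They satisfy $\nu_j=\E|W_j|^2\leq2T\Omega\bar S_j\leq C_{a,\alpha}\bar S_j\log T$.

The remainders satisfy $\E|R_j|^2\leq T\cdot T^a\cdot T^{-4-4a}$. By Markov's inequality,
\[
\P\big(\max_j|R_j|>\epsilon/n\big)\leq n^3T^a\,T^{-3-3a}\leq T^{-a}.
\]

By Proposition~\ref{prop:test}, with probability at least $1-2T^{-a}$,
\[
\sum_{j=1}^n\frac{|\Pi_j(\hat f-f^\star)|^2}{\nu_j+\epsilon^2+|\Pi_j(\hat f-f^\star)|^2}\leq C_as\log^2T .
\]
Let $J$ be the set of indices whose term exceeds $1/2$. As in \eqref{eq:trim}, both $|J|$ and $\sum_{j\notin J}|\Pi_j(\hat f-f^\star)|^2/(\nu_j+\epsilon^2)$ are at most $2C_as\log^2T$. The bounds on $|\Pi_jg|^2$ and on $\nu_j$ give the theorem.\qed

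\end{document}
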